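# Optimal Policies for Skew-Symmetric Bilinear Utilities of Discounted Return Differences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Skew-Symmetric Bilinear (SSB) utilities compare two policies through a duel between their outcomes. In finite episodic problems, the minimax theorem provides an optimal policy. Over an infinite horizon the duel can be discontinuous, and that argument fails. We study discounted Markov decision processes (MDPs) with finitely many actions, bounded rewards and history-dependent randomized policies. Returns $x$ and $y$ are compared by $\psi(x-y)$, where $\psi$ is bounded, odd and nondecreasing. We prove that probabilistic dominance ($\psi=\mathrm{sgn}$) always has an optimal policy. More generally, $\epsilon$-optimal policies exist for all $\epsilon>0$ in all such MDPs if and only if $\psi$ takes the midpoint value at each of its jumps. In finite MDPs, the least possible loss can be learned in the limit, though not efficiently by our method, when every state-action pair is tried infinitely often. For probabilistic dominance, existence can fail if rewards are hidden or if finitely many evaluators vote. We show that the worst-case unavoidable losses in these two settings are exactly $(2\sqrt3-3)/9$ and $(4\sqrt2-5)/7$.

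## 1 INTRODUCTION

An agent who competes against a rival may care more about finishing ahead than about her expected reward. She then prefers one policy to another if its outcome is more often the better of the two. This criterion, *probabilistic dominance* (PD), can be cyclic. It belongs to SSB utility theory [Fishburn, 1984], in which a policy is optimal if no other policy is strictly preferred to it. A PD-optimal policy is also called a von Neumann winner [Dudík *et al.*, 2015].

Gilbert *et al.* [2015] showed that finite-horizon MDPs have SSB-optimal policies. Gilbert *et al.* [2016] gave a model-free algorithm for learning near-optimal ones, and left non-episodic problems open. Later work on preferences between whole trajectories also assumes a finite horizon [Wang *et al.*, 2023, Swamy *et al.*, 2024]. Colaço Carr *et al.* [2026] allow an infinite horizon, but their preferences compare individual state-action pairs, so their game is finite-dimensional. To our knowledge, it was not known whether even a finite discounted MDP has a policy whose return wins at least as often as it loses against every rival.

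Discounting makes late rewards small, but an arbitrarily small reward can break a tie. The game between policies is therefore infinite and discontinuous, and such games may have no value [Sion and Wolfe, 1957].

We settle the question for discounted MDPs with finitely many actions and bounded rewards, and for all utilities $\psi(x-y)$ with $\psi$ bounded, odd and nondecreasing.

- A PD-optimal policy always exists. The state space may be any standard Borel space, and no continuity is assumed (Theorem 1).
- Near-optimal policies always exist if and only if $\psi$ takes the midpoint value at each jump (Theorems 1 and 2).
- In finite MDPs, the least possible loss can be learned almost surely in the limit, provided every state-action pair is tried infinitely often (Theorem 3).
- With hidden rewards, or with finitely many voting evaluators, near-optimal policies for PD may not exist. Counting ties as half, the winning probabilities that can always be approached are $47.42\ldots\%$ and $45.30\ldots\%$ respectively. Neither can be improved (Theorem 4).

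The main idea is to splice policies. Along a convergent sequence of policies, vanishingly small gambles may break ties. An agent who sees her rewards can keep the favorable gambles and discard the others, and the result does not lose to the original sequence.

The idea of recording how ties are shared in a limit is due to Simon and Zame [1990]. They let the sharing rule be part of the solution, whereas ours is fixed. Reny [1999] and Olszewski and Siegel [2023] give sufficient conditions for equilibria under a fixed rule. Here, convexity and compactness of the set of return distributions do not suffice, as Section 4 shows.

Section 2 sets up the model. Section 3 proves the characterization and the learning result. Section 4 treats hidden rewards and several evaluators.

## 2 DISCOUNTED SSB MARKOV DECISION PROCESSES

Throughout, a *discounted MDP* is a tuple $(\mathcal S,\mathcal A,\mathcal P,r,\gamma,s_0)$. Here $\mathcal S$ is a standard Borel state space, $\mathcal A$ is a finite action set, $\mathcal P$ is a transition kernel, $r(s,a,s')$ is a bounded measurable reward, $\gamma\in(0,1)$, and $s_0$ is the initial state. The MDP is *finite* if $\mathcal S$ is finite.

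A *policy* $\pi$ measurably assigns a distribution over actions to each history $h_t=(s_0,a_0,\dots,s_t)$. It induces a law $\mathbb P^\pi$ on trajectories. Let $\mathcal H_t$ be the $\sigma$-field generated by $h_t$, let $r_t=r(s_t,a_t,s_{t+1})$, and put
$$G=\sum_{i\ge0}\gamma^ir_i,\qquad G_t=\sum_{i<t}\gamma^ir_i,\qquad b_t=\frac{\gamma^t\|r\|_\infty}{1-\gamma}.$$
Then $|G-G_t|\le b_t$. The law of the *return* $G$ under $\pi$ is written $\mathbf p^\pi$.

**Example 1.** *Let $\alpha=1/3$ and $\beta=(\sqrt3-1)/3$. The first transition leads to $s_A$, $s_B$ or $s_C$ with probabilities $\alpha$, $\beta$ and $1-\alpha-\beta$. It pays $10$ in the first case and $0$ otherwise. The agent can then wait, with reward $0$, or stop. Stopping pays $-1$ in $s_A$, $+1$ in $s_B$ and $0$ in $s_C$, and all later rewards are $0$. We write $\tau_n$ for the policy that stops at time $n\ge1$, and $\tau_\infty$ for the one that never stops.*

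### 2.1 COMPARING RETURNS WITH AN SSB UTILITY FUNCTION

Fix an odd nondecreasing function $\psi:\mathbb R\to[-1,1]$. For distributions $\mathbf p,\mathbf q$ on $\mathbb R$, define
$$u_{\mathbf p}(y)=\int\psi(y-x)\,\mathbf p(dx),\qquad \varphi(\mathbf q,\mathbf p)=\int u_{\mathbf p}\,d\mathbf q .$$
The functional $\varphi$ is skew-symmetric and bilinear. We write $\varphi(\rho,\pi)$ for $\varphi(\mathbf p^\rho,\mathbf p^\pi)$, and $u_\pi$ for $u_{\mathbf p^\pi}$.

Let $J(t)=(\psi(t+)-\psi(t-))/2$. This function is even and nonnegative, has countable support, and satisfies $\sum_tJ(t)\le1$. We call $\psi$ *balanced* if
$$\psi(t)=\tfrac12\big(\psi(t-)+\psi(t+)\big)\quad\text{for all }t,$$
or equivalently if $\psi(t\pm)=\psi(t)\pm J(t)$.

Continuous functions are balanced, and so is the sign function, which defines PD. The function $\mathrm{sgn}(t)\mathbf 1_{|t|>c}$ with $c>0$, which ignores small differences as in a semiorder [Luce, 1956], is not balanced.

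### 2.2 AN INFINITE GAME ON POLICIES

Following Gilbert *et al.* [2016], we measure a policy by its *loss*:
$$L(\pi)=\sup_\rho\varphi(\rho,\pi)\ge0,\qquad L^*=\inf_\pi L(\pi).$$
A policy is *$\epsilon$-optimal* if $L(\pi)\le\epsilon$, and *optimal* if $L(\pi)=0$. Under PD, its guaranteed winning probability is $(1-L(\pi))/2$, with ties counted as half.

**Example 2** (continued)**.** *Under $\tau_n$, the returns in the three states are $10-\gamma^n$, $\gamma^n$ and $0$. Under PD, for $k<n<\infty$,*
$$\varphi(\tau_n,\tau_k)=\alpha^2-\beta^2,\qquad\varphi(\tau_n,\tau_\infty)=\beta(1-\alpha)-\alpha^2.$$
*Both equal $(2\sqrt3-3)/9>0$. Stopping later is always better, yet never stopping is worse than stopping at any time.*

Truncating the return does not reduce the problem to the episodic case. Suppose the agent may either idle, or borrow $1$ and repay $2/\gamma$ at the next step. For every horizon, the PD-optimal policy for the truncated return borrows at the last step. In the true game it loses with probability $1$ to always idling.

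We will use the sequence form of policies [von Stengel, 1996]. Let $\mathbb P^U$ be the law induced by uniformly random actions. On $\mathcal H_t$, the density of $\mathbb P^\pi$ with respect to $\mathbb P^U$ is
$$Z_t=\prod_{i<t}|\mathcal A|\,\pi(a_i|h_i)\in[0,|\mathcal A|^t].$$
We have $Z_0=1$, and $Z_{t+1}$ is a nonnegative function of $(h_t,a_t)$ whose average over $a_t$ is $Z_t$. Conversely, any sequence with these properties (almost surely) comes from a policy: take $\pi(a|h_t)$ proportional to $Z_{t+1}(h_t,a)$, and uniform where all these values vanish.

These sequences form a closed, bounded, convex subset of the Hilbert space with squared norm $\sum_t(2|\mathcal A|)^{-2t}\,\mathbb E^U[Z_t^2]$. In particular, every finite mixture of policies is realized by a policy.

We write $\pi_n\to\pi$ for convergence in this norm. It implies that $\mathbb P^{\pi_n}\to\mathbb P^\pi$ in total variation on each $\mathcal H_t$. Since $b_t\to0$, it also implies that $\mathbf p^{\pi_n}\to\mathbf p^\pi$ weakly.

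## 3 SOLVING THE INFINITE GAME

We first build a sequence of policies that, in the limit, beats every fixed policy by at least $L^*$. For balanced $\psi$, we then construct policies that this sequence does not beat by any positive margin.

### 3.1 A LIMITING OPPONENT

**Lemma 1.** *There are policies $\pi_n\to\pi$ and a nondecreasing function $u$ such that $u_{\pi_n}\to u$ pointwise and*
$$\int u\,d\mathbf p^\rho\le-L^*\quad\text{for every policy }\rho.\tag{1}$$

*Proof.* Let $C$ be the closure of $\{u_q:q\text{ a policy}\}$ in the compact product space $[-1,1]^{\mathbb R}$. Its elements are nondecreasing.

If $u$ lies in the closure of a set $C'\subseteq C$, then $u$ is the pointwise limit of a *sequence* from $C'$. Indeed, some sequence converges to $u$ on the countable set formed by the rationals and the discontinuities of $u$. Monotonicity gives convergence everywhere else. By dominated convergence, the sets
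$$C_{\rho,\eta}=\Big\{u\in C:\int u\,d\mathbf p^\rho\le-L^*+\eta\Big\},\qquad\eta>0,$$
are therefore closed.

Take policies $\rho_1,\dots,\rho_j$. Each of their mixtures has loss at least $L^*$. The vectors $(\varphi(q,\rho_i))_{i\le j}$ form a bounded convex subset of $\mathbb R^j$ as $q$ varies. The finite-dimensional minimax theorem, applied to its closure, gives $\sup_q\min_i\varphi(q,\rho_i)\ge L^*$. So the sets $C_{\rho,\eta}$ have the finite intersection property, and some $u\in C$ satisfies (1).

Choose policies $q_n$ with $u_{q_n}\to u$ pointwise, and pass to a subsequence whose sequence forms converge weakly. By Mazur's lemma, there are finite mixtures $\pi_n$ of $q_n,q_{n+1},\dots$ that converge in norm to a policy $\pi$. We still have $u_{\pi_n}\to u$. □

### 3.2 ACCOUNTING FOR TIES

Let $\mathbf p_n\to\mathbf p$ weakly, and write $m_x=\mathbf p(\{x\})$. We say that the sequence has a *profile* if the following limits exist for all $x$:
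$$m_x^-=\lim_n\mathbf p_n(-\infty,x)-\mathbf p(-\infty,x),\qquad m_x^+=\lim_n\mathbf p_n(x,\infty)-\mathbf p(x,\infty).$$
We then put $m_x^0=\lim_n\mathbf p_n(\{x\})$ and $d_x=m_x^+-m_x^-$.

By the portmanteau theorem, $m_x^-,m_x^0,m_x^+$ are nonnegative, and they sum to $m_x$. They are the parts of the atom at $x$ that arrive from below, sit at $x$, and arrive from above. The limits exist and vanish whenever $m_x=0$, so a diagonal argument always yields a subsequence with a profile. Sums below run over the atoms of $\mathbf p$ and converge absolutely.

**Lemma 2.** *Let $\psi$ be balanced. Let $\mathbf p_n$ and $\tilde{\mathbf p}_k$ both converge weakly to $\mathbf p$ and have profiles, the second marked with tildes. Then $u=\lim_nu_{\mathbf p_n}$ satisfies*
$$u(y)=u_{\mathbf p}(y)-\sum_xJ(y-x)\,d_x,\tag{2}$$
$$\lim_k\int u\,d\tilde{\mathbf p}_k=\sum_{x,y}J(y-x)\big(\tilde d_x\,m_y-d_x\,\tilde m_y^0\big).\tag{3}$$

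*Proof.* For every bounded monotone $f$,
$$\lim_n\int f\,d\mathbf p_n=\int f\,d\mathbf p+\sum_x\Big[m_x^+\big(f(x+)-f(x)\big)-m_x^-\big(f(x)-f(x-)\big)\Big].\tag{4}$$
For constants and indicators of half-lines, this is the definition of a profile. It extends to their linear combinations, and then to uniform limits of these, which include all bounded monotone functions.

Taking $f(x)=\psi(y-x)$ in (4) gives (2). Since $\varphi(\mathbf p,\mathbf p)=0$, it follows that
$$\int u\,d\mathbf p=-\sum_{x,y}J(y-x)\,m_yd_x.$$
The monotone functions $u$ and $u_{\mathbf p}$ agree outside a countable set, so they have the same one-sided limits:
$$u(y\pm)=u_{\mathbf p}(y)\pm\sum_xJ(y-x)\,m_x.$$

Now apply (4) to $f=u$ and the sequence $\tilde{\mathbf p}_k$. The result is
$$\sum_{x,y}J(y-x)\big[-m_yd_x+\tilde m_y^+(m_x+d_x)-\tilde m_y^-(m_x-d_x)\big]=\sum_{x,y}J(y-x)\big[\tilde d_ym_x-d_x\tilde m_y^0\big].$$
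As $J$ is even, we may exchange $x$ and $y$ in the first term. This gives (3). □

### 3.3 SPLICING POLICIES

The next lemma says that the gambles at different atoms can be kept or dropped separately. It is the only step of the existence proof in which the agent must see her rewards.

**Lemma 3.** *Let $\pi_n\to\pi$, and suppose that $\mathbf p^{\pi_n}$ has a profile. Let $X$ be a finite set of atoms of $\mathbf p^\pi$. There are policies $\rho_k$ such that $\mathbf p^{\rho_k}\to\mathbf p^\pi$ weakly, with profile*
$$(\tilde m_x^-,\tilde m_x^0,\tilde m_x^+)=\begin{cases}(m_x^-,m_x^0,m_x^+)&\text{if }x\in X,\\(0,m_x,0)&\text{if }x\notin X.\end{cases}$$

*Proof.* Choose increasing $n_k$ such that $\mathbb P^{\pi_{n_k}}$ and $\mathbb P^\pi$ differ by at most $1/k$ on every event of $\mathcal H_k$. Let
$$H_k=\{\mathrm{dist}(G_k,X)\le b_k\}\in\mathcal H_k.$$
The policy $\rho_k$ follows $\pi$ for $k$ steps. It then uses the decision rules of $\pi_{n_k}$ if $H_k$ has occurred, and those of $\pi$ otherwise. For any event $B$, conditioning on $h_k$ gives
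$$\mathbb P^{\rho_k}(B\setminus H_k)=\mathbb P^\pi(B\setminus H_k),\qquad\big|\mathbb P^{\rho_k}(B\cap H_k)-\mathbb P^{\pi_{n_k}}(B\cap H_k)\big|\le1/k.$$

Let $B$ be $\{G<x\}$ or $\{G>x\}$.

If $x\in X$, then outside $H_k$ the numbers $G$ and $G_k$ lie strictly on the same side of $x$. Thus $B\setminus H_k\in\mathcal H_k$, and $|\mathbb P^{\rho_k}(B)-\mathbb P^{\pi_{n_k}}(B)|\le2/k$.

If $x\notin X$, they lie strictly on the same side of $x$ on $H_k$, as soon as $2b_k<\mathrm{dist}(x,X)$. Thus $B\cap H_k\in\mathcal H_k$, and $|\mathbb P^{\rho_k}(B)-\mathbb P^\pi(B)|\le2/k$.

Letting $k\to\infty$ gives the stated profile. It also gives convergence of the distribution functions outside $X$, hence weak convergence. □

**Example 3** (continued)**.** *The sequence $\tau_n\to\tau_\infty$ has $d_{10}=-\alpha$ and $d_0=\beta$. With $X=\{0\}$, the spliced policies stop late in $s_B$ and $s_C$, and never stop in $s_A$. Each fixed $\tau_k$ loses to $\tau_n$ for large $n$, but by (3) the spliced policies win by $\alpha^2+\beta^2$.*

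**Theorem 1.** *If $\psi$ is balanced, then $L^*=0$ in every discounted MDP with finitely many actions and bounded rewards. If in addition $\psi$ jumps at $0$ or is continuous everywhere, an optimal policy exists. In particular, there is a policy $\pi$ such that, for every policy $\rho$, independent returns $G^\pi$ and $G^\rho$ satisfy*
$$\Pr(G^\pi>G^\rho)\ge\Pr(G^\pi<G^\rho).$$

*Proof.* Take $\pi_n$, $\pi$ and $u$ from Lemma 1, and pass to a subsequence with a profile. Let $X_+=\{x:d_x>0\}$, and apply Lemma 3 to a finite set $X\subseteq X_+$. By (1), the right-hand side of (3) is at most $-L^*$. We bound its terms from below according to $x$.

- If $x\in X$, the term is $J(y-x)\,d_x(m_y-\tilde m_y^0)\ge0$. For $y=x$ it equals $J(0)\,d_x(m_x^++m_x^-)\ge J(0)\,d_x^2$.
- If $x\notin X_+$, the term is $J(y-x)\,|d_x|\,\tilde m_y^0\ge0$. For $y=x$ it equals $J(0)\,|d_x|\,m_x\ge J(0)\,d_x^2$.
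- If $x\in X_+\setminus X$, the sum of the terms over $y$ is at least $-d_x$.

Let $X$ increase to $X_+$. Since $\sum_x|d_x|\le1$, we obtain
$$-L^*\ \ge\ J(0)\sum_xd_x^2\ \ge\ 0.$$
Hence $L^*=0$.

If $J(0)>0$, every $d_x$ vanishes. If $\psi$ is continuous, $J$ vanishes. In both cases (2) gives $u=u_\pi$, and (1) says that $\pi$ is optimal. □

The theorem also covers rivals who face different problems.

**Corollary 1.** *Let two agents control, independently, two discounted MDPs with the same $\gamma$. The zero-sum game with payoff $g(\pi_1,\pi_2)=\mathbb E[\mathrm{sgn}(G^{\pi_1}-G^{\pi_2})]$ has a value.*

*Proof.* Let $c$ exceed the difference between any two returns. Build an MDP whose first step enters either MDP with probability $1/2$, paying $c$ on entering the first and $0$ on entering the second. Its policies amount to pairs of policies. For the balanced function $\psi(t)=(\mathrm{sgn}(t-c)+\mathrm{sgn}(t+c))/2$,
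$$8\,\varphi(\rho,\pi)=g(\rho_1,\pi_2)-g(\pi_1,\rho_2).$$
An $\epsilon$-optimal $\pi$ is thus a pair with duality gap at most $8\epsilon$. □

### 3.4 UNBALANCED UTILITIES

**Theorem 2.** *If $\psi$ is not balanced, then for every $\gamma\in(0,1)$ some finite discounted MDP has $L^*>0$.*

*Proof.* Put $\bar\psi(t)=(\psi(t-)+\psi(t+))/2$ and $e=\psi-\bar\psi$. Both functions are odd. Since $|e|\le J$, the function $e$ is absolutely summable and $\sum_te(t)=0$. Fix $c$ with $e(c)\ne0$, so that $c\neq0$ and $J(c)>0$. We write $(f*\mu)(t)=\int f(t-y)\,\mu(dy)$.

*Step 1: some finitely supported distribution $\mu$ has $(e*\mu)(0)<0$ and $(e*\mu)(c)<0$.*

Otherwise, the convex cone generated by the vectors $(e(t),e(t+c))$ misses the open negative quadrant. By separation there are $\lambda_0,\lambda_1\ge0$, not both zero, with $\lambda_0e(t)+\lambda_1e(t+c)\ge0$ for all $t$. These numbers sum to zero, so they all vanish. Taking suprema of absolute values gives $\lambda_0=\lambda_1$. Then $|e|$ is periodic and nonzero, which contradicts summability.

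*Step 2: the MDP.*

Let $\nu$ be the measure with unit masses at $0$ and $c$. The first reward has law $(\nu+\mu)/3$. The outcomes belonging to $\mu$ lead to absorbing states with no further reward. The two outcomes belonging to $\nu$ lead to states where the agent may wait, with reward $0$, or bet. A bet pays $+\eta$ with probability $(1-\theta)/2$ and $-\eta$ otherwise, and all later rewards are $0$.

Put $U=\bar\psi*(\nu+\mu)$ and $K=J*(\nu+\mu)$. By Step 1, we can fix $\theta\in(0,1)$ so small that
$$\theta\,(J*\nu)(x)+(e*\mu)(x)\le-\theta K(x)\quad\text{for }x\in\{0,c\}.\tag{5}$$

*Step 3: late bets beat every policy.*

Let $q_n$ bet at time $n$ in both waiting states. The limit $u=\lim_nu_{q_n}$ does not depend on $\eta>0$, and satisfies
$$3u=U+\theta\,J*\nu+e*\mu,\qquad3u(t\pm)=U(t)\pm K(t).$$

Consider the waiting state entered with reward $x\in\{0,c\}$. Betting gives $3u(G)$ the expectation $U(x)-\theta K(x)+o(1)$ as $\eta\to0$, uniformly in the time of the bet. By (5), never betting gives at most $U(x)-\theta K(x)$. Hence, uniformly over policies $\rho$,
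$$9\int u\,d\mathbf p^\rho\le\int U\,d(\nu+\mu)+\int(\theta\,J*\nu+e*\mu)\,d\mu-\theta\int K\,d\nu+o(1).$$

Oddness gives $\int U\,d(\nu+\mu)=\int e*\mu\,d\mu=0$. Evenness gives $\int J*\nu\,d\mu=\int J*\mu\,d\nu$. The right-hand side is therefore
$$-\theta\int J*\nu\,d\nu+o(1)\ \le\ -2\theta J(c)+o(1).$$
For small enough $\eta$, every $\rho$ satisfies $L(\rho)\ge\lim_n\varphi(q_n,\rho)\ge\theta J(c)/9$. □

In particular, declaring returns within a fixed tolerance to be tied can destroy the existence that exact PD enjoys.

### 3.5 LEARNING WITHOUT EPISODES

In this subsection the MDP is finite and $\psi$ need not be balanced. The learner knows $\mathcal S,\mathcal A,s_0,\gamma$ and $\psi$. She observes a stream of transitions and rewards in which, almost surely, every state-action pair is tried infinitely often. In a communicating MDP, one uninterrupted trajectory of uniformly random actions suffices.

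Let $E$ be the set of transitions $(s,a,s')$ of positive probability. Define the worst-case value [Heger, 1994] as the unique solution of
$$w(s)=\max_a\ \min_{s':(s,a,s')\in E}\big[r(s,a,s')+\gamma w(s')\big],$$
and let $\sigma$ be a stationary policy attaining the maxima. The *secured return* is $W_t=G_t+\gamma^tw(s_t)$. It converges to $G$, and
$$W_{t+1}=W_t+\gamma^t\Delta_t,\qquad\Delta_t=r_t+\gamma w(s_{t+1})-w(s_t).$$
The increments $\Delta_t$ take finitely many values. They are nonnegative under $\sigma$, and every action has a possible outcome with $\Delta_t\le0$.

We show that secured returns approximate true returns even for discontinuous utilities. The proof adds the remaining target to the state, as in White [1993]. For related approximation results, see Randour *et al.* [2017], who allow a gap in the threshold, and Bertrand *et al.* [2026], who approximate threshold probabilities in Markov chains.

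**Lemma 4.** *Fix $E$, $r$, $\gamma$, a bounded nondecreasing $u$, and $\eta,\xi>0$. There is an $N$ such that, for every kernel with support $E$ whose positive entries are at least $\xi$,*
$$\max_\rho\mathbb E^\rho[u(W_N)]\ \ge\ \sup_\rho\mathbb E^\rho[u(G)]-\eta .$$
*The same holds for all larger $N$.*

*Proof.* The last claim follows by switching to $\sigma$. If all increments vanish, then $W_t=G$ and we are done. Otherwise let $\lambda$ be the least nonzero value of $|\Delta_t|$, and let $B=\max|\Delta_t|/(1-\gamma)$, where the extrema are over $E$.

*Step 1: reduction to one threshold.*

By uniform approximation, we may assume that $u$ takes finitely many values. From time $t_0$ on, all $W_t$ and $G$ lie within $\gamma^{t_0}B$ of $W_{t_0}$. For large $t_0$, this interval contains at most one discontinuity $z$ of $u$. There are finitely many histories $h_{t_0}$, and we treat each separately. After an affine change, we may thus assume that $u$ is $0$ below $z$ and $1$ above $z$.

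Define the *gap* $g_t=(z-W_t)/\gamma^t$, so that $g_{t+1}=(g_t-\Delta_t)/\gamma$. If $g_t<0$, then $u(W_t)=1$. If $g_t>B$, the gap stays above $B$ and $u(G)=0$. We may therefore assume $g_{t_0}\in[0,B]$.

*Step 2: finitely many gaps suffice.*

Call a time $t\ge t_0$ *critical* if $g_t\in[\lambda,B]$. Choose $\ell\ge1$ with $\lambda\gamma^{-\ell}>B$. Under any policy, a critical time is followed by $\ell$ nonpositive increments with probability at least $\xi^\ell$, and these take the gap above $B$. So there are more than $j\ell$ critical times with probability at most $(1-\xi^\ell)^j$.

Let $\Gamma$ be the set of gaps reachable from $g_{t_0}$ while staying in $[0,B]$ and having at most $j\ell$ critical times. Within $[0,B]$, a gap $g<\lambda$ is followed either by $g/\gamma$ or by a critical gap. Only finitely many distinct numbers $g/\gamma^i$ lie in $[0,B]$, and each gap has finitely many successors. By induction on the number of critical times, $\Gamma$ is finite.

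*Step 3: a finite stopping problem.*

Consider the process $(s_t,g_t)$ on $\mathcal S\times\Gamma$. The agent may stop at any time and collect $u(W_t)$, which is a function of $g_t$. The process ends with payoff $1$ if the gap becomes negative, and with payoff $0$ if it leaves $\Gamma$ in another way. Never ending pays $0$.

Follow any policy $\rho$, stopping at time $n$ if the process has not yet ended. On a trajectory with at most $j\ell$ critical times, there are three cases.

- The gap first leaves $[0,B]$ by becoming negative. The payoff is $1\ge u(G)$ for large $n$.
- The gap exceeds $B$. Then $u(G)=0$.
- The gap stays in $[0,B]$. After the last critical time it is divided by $\gamma$ at every step, so it is $0$. Then $W_n=G=z$ for large $n$.

Letting $n\to\infty$, the value of the stopping problem is at least $\sup_\rho\mathbb E^\rho[u(G)]-(1-\xi^\ell)^j$.

A finite MDP with nonnegative, bounded total reward has an optimal stationary deterministic policy [Puterman, 1994, Chapter 7]. Take such a policy, and make it stop in all states from which it ends with probability $0$. This does not lower its payoff. From every state, it now ends within $M=|\mathcal S||\Gamma|$ steps with probability at least $\xi^M$.

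Follow this policy until it ends, and then follow $\sigma$. For $N=t_0+iM$, the value $u(W_N)$ is at least the payoff, except with probability at most $(1-\xi^M)^i$. Taking first $j$ and then $i$ large proves the lemma. These choices depend on the kernel only through $E$ and $\xi$. □

Apply Lemma 4 to $u_\mu$ for each $\mu$ in a finite total-variation net of the distributions on the possible values of $W_k$. We obtain a horizon $N_k\ge k$, depending only on $(E,r,\gamma,\psi,k)$, such that
$$\sup_\rho\mathbb E^\rho[u_\mu(G)]\le\max_\rho\mathbb E^\rho[u_\mu(W_{N_k})]+1/k\tag{6}$$
for every distribution $\mu$ on these values, provided all positive transition probabilities are at least $1/k$.

Let $\mathcal G_k$ be the following finite game. The agent chooses a deterministic policy $\pi$ for $k$ steps, and her rival chooses a deterministic policy $\rho$ for $N_k$ steps. The agent pays $\mathbb E[\psi(W^\rho_{N_k}-W^\pi_k)]$, with the two runs independent. Let $v_k$ be the value of this game.

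Algorithm 1 estimates $\mathcal G_k$ with scenarios, in the spirit of Ng and Jordan [2000]. A *scenario* holds one fresh sampled transition for each $(t,s,a)$ with $t<N_k$. It determines a correctly distributed run of every deterministic policy.

---
**Algorithm 1:** Learning with Unequal Horizons

**Data:** a stream of transitions, $s_0$, $\gamma$, $\psi$

1. Wait until every state-action pair has been tried.
2. **for** $k=1,2,\dots$ **do**
3. &emsp;Compute $w,\sigma,N_k$, taking $E$ to be the set of transitions seen so far.
4. &emsp;Let $D_k$ be the number of entries of $\mathcal G_k$.
5. &emsp;Collect $\lceil2k^2\ln(2k^2D_k)\rceil$ fresh pairs of scenarios, one scenario per player in each pair.
6. &emsp;Estimate each entry by its average over these pairs.
7. &emsp;Output $\pi_k$: a minimax strategy of the estimated game for $k$ steps, followed by $\sigma$.

---

**Theorem 3.** *In a finite discounted MDP where every state-action pair is tried infinitely often, Algorithm 1 satisfies $L(\pi_k)\to L^*$ almost surely. In particular, $L(\pi_k)\to0$ if $\psi$ is balanced.*

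*Proof.* Almost surely, for all large $k$, every transition of $E$ has been seen and has probability at least $1/k$. At such a stage, by Hoeffding's inequality, all entries are estimated within $1/k$ except with conditional probability $1/k^2$. By the Borel–Cantelli lemma, only finitely many stages fail.

At a successful stage, $G\ge W_k$ under $\pi_k$. Applying (6) to the law of $W_k$ under $\pi_k$ gives
$$L(\pi_k)\le v_k+3/k.\tag{7}$$

It remains to show that $\limsup_kv_k\le L^*$. Suppose that $v_k\ge L^*+\eta$ along a subsequence, with $\eta>0$. Let $q_k$ be the rival's optimal strategy in $\mathcal G_k$, followed by $\sigma$. Its return is at least $W_{N_k}$. The agent may follow any policy $\pi$ for $t\le k$ steps and then switch to $\sigma$, which makes $W_k\ge W_t$. By monotonicity and oddness of $\psi$,
$$\mathbb E^\pi[u_{q_k}(W_t)]\le-v_k\le-L^*-\eta .$$

By Helly's selection theorem, a further subsequence of $u_{q_k}$ converges pointwise to a nondecreasing $u$. Then $\mathbb E^\pi[u(W_t)]\le-L^*-\eta$ for all $\pi$ and $t$. Lemma 4 gives $\mathbb E^\pi[u(G)]\le-L^*-\eta$ for all $\pi$. Thus every $\pi$ has $L(\pi)\ge\lim_k\varphi(q_k,\pi)\ge L^*+\eta$, a contradiction. □

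For PD and a known finite MDP with rational data, the proof of Lemma 4 computes $N_k$. An $\epsilon$-optimal policy is then computable. Solve the exact games $\mathcal G_k$, starting when $1/k$ is below every positive transition probability, until the bound (7) is at most $\epsilon$.

Algorithm 1 is not efficient, and we prove no rate for it. No learner can have a rate under PD that is uniform over MDPs of a given size. To see this, let the first action select one of two looping states. One of them, unknown to the learner, exits with reward $1$ with probability $\xi$ per step, and all other rewards are $0$. The loss is the probability of selecting the wrong state, and $o(1/\xi)$ samples cannot tell the states apart.

## 4 LIMITS OF EXISTENCE

We now fix $\psi=\mathrm{sgn}$ and consider two extensions. Actions remain finite and rewards bounded.

With *partial observation*, policies depend only on past actions and on signals emitted by the transitions. Their sequence forms are those that are measurable with respect to this information, and they still form a closed convex set. Lemma 1 therefore holds unchanged. If the signals reveal the rewards, the events $H_k$ are observable, so Lemma 3 and Theorem 1 hold as well. Below, rewards may be hidden.

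With *several evaluators*, there are finitely many reward functions, with returns $G^i$ and weights $\lambda_i\ge0$ summing to $1$. Policies are compared by $\varphi=\sum_i\lambda_i\varphi^i$, where $\varphi^i$ is PD for $G^i$. This is the expected margin of a weighted vote between two trajectories.

**Theorem 4.** *Let $\kappa_1=(2\sqrt3-3)/9$ and $\kappa_2=(4\sqrt2-5)/7$, and fix any $\gamma\in(0,1)$. Under PD:*

*(a) With one evaluator and partial observation, $L^*\le\kappa_1$. Equality holds in a finite problem.*

*(b) With finitely many evaluators and full or partial observation, $L^*\le\kappa_2$. Equality holds in a finite, fully observed MDP with two evaluators.*

*Proof.* (a) Take the sequence of Lemma 1, with a profile. Put $\bar m_x=m_x^++m_x^-$, so that $|d_x|\le\bar m_x\le m_x$. Apply (1) and (3), first with $\tilde{\mathbf p}_k=\mathbf p^{\pi_k}$ and then with $\tilde{\mathbf p}_k=\mathbf p^\pi$. This gives
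$$L^*\le-\sum_x\bar m_xd_x,\qquad L^*\le\sum_xm_xd_x.\tag{8}$$

Define $y,z\ge0$ by $y^2=\sum_{d_x<0}\bar m_x|d_x|$ and $z^2=\sum_{d_x>0}\bar m_xd_x$. The atoms with $d_x<0$ have total mass at least $y$, and each positive $d_x$ is at most $z$. So (8) yields
$$L^*\le y^2-z^2,\qquad L^*\le z(1-y)-y^2.$$

If $L^*>0$, then $z=ty$ for some $t\in(0,1)$. For fixed $t$, the two bounds are equal at $y_t=t/((2-t)(1+t))$. The first increases with $y$. The second decreases for $y\ge t/(2(1+t))$, and so for $y\ge y_t$. Hence
$$L^*\le\frac{t^2(1-t)}{(2-t)^2(1+t)}.$$
The logarithmic derivative of the right-hand side is $\frac4{t(2-t)}-\frac2{1-t^2}$, which has the sign of $2-2t-t^2$. The maximum is at $t=\sqrt3-1$ and equals $\kappa_1$.

For equality, hide the states and rewards in Example 1. Every policy $\pi$ is then a distribution over $\tau_1,\tau_2,\dots,\tau_\infty$. By Example 2 and dominated convergence, $\varphi(\tau_n,\pi)\to\kappa_1$. The problem has become a version of the game of naming the larger integer [Wald, 1945].

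(b) Repeat the proof of Lemma 1 with the tuples $(u^i_q)_i$ in place of $u_q$. The sequential argument now uses the discontinuities of all components. We obtain one sequence $\pi_n\to\pi$ and limits $u^i$ with $\sum_i\lambda_i\mathbb E^\rho[u^i(G^i)]\le-L^*$ for all $\rho$. Pass to a subsequence that has a profile for every $i$. Then (8) holds with each right-hand side averaged over $i$ with weights $\lambda_i$.

Let $\theta=(1+2\sqrt2)/7$, which satisfies $2\theta-1=(1-\theta)^2/(4\theta)=\kappa_2$. Combine the two inequalities with weights $\theta$ and $1-\theta$. For each evaluator, an atom contributes
$$d_x\big[(1-\theta)m_x-\theta\bar m_x\big].$$
If $d_x\le0$, this is at most $(2\theta-1)m_x^2=\kappa_2m_x^2$. If $d_x>0$, it is at most $d_x[(1-\theta)m_x-\theta d_x]\le\kappa_2m_x^2$. Since $\sum_xm_x^2\le1$, we get $L^*\le\kappa_2$.

For equality, take a state in which the agent may wait or stop. Stopping leads to one of two absorbing states, the first with probability $b=\sqrt2-1$. Evaluator 1 has weight $\lambda=(3-\sqrt2)/7$ and gives reward $-1$ for stopping. Evaluator 2 gives reward $+1$ for entering the first absorbing state. All other rewards are $0$. Writing again $\tau_n$ for stopping at time $n$, we have, for $k<n<\infty$,
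$$\varphi(\tau_n,\tau_k)=\lambda-(1-\lambda)b^2=\kappa_2,\qquad\varphi(\tau_n,\tau_\infty)=(1-\lambda)b-\lambda=\kappa_2.$$
As in (a), every policy has loss at least $\kappa_2$. □

## 5 Conclusion

Every discounted MDP with finitely many actions and bounded rewards has an optimal policy for probabilistic dominance. Among bounded monotone SSB utilities of the return difference, the balanced ones are exactly those that always admit near-optimal policies. In finite MDPs, such policies can be learned in the limit without episodes. Hidden rewards or a second evaluator can destroy existence, and Theorem 4 gives the exact worst-case cost of each.

Two questions remain. One is the computational complexity of finding an $\epsilon$-optimal policy in a finite MDP. The other is the corresponding characterization for SSB utilities that do not depend only on the difference of returns.
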